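# A Short Proof of the Convergence Rates for Distributionally Robust Learning with Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Gürbüzbalaban and Ruszczyński showed that their stochastic compositional subgradient method for mean–semideviation risk has sample complexity $\mathcal O(\varepsilon^{-3})$, with linearized tracking for smooth losses and with SPIDER tracking for weakly convex losses. We give a short, self-contained proof of both results that does not treat the objective as a composition. The search direction is an unbiased subgradient of a reweighted expected loss, which lies below the risk and nearly touches it at the current point. For smooth losses, one potential function then yields the rate without a separate tracking lemma. The proof improves the constants. It also restores a lower-order term that is missing from the original smooth bound and cannot be dropped in general.

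## 1. Introduction

The subject of this note is the distributionally robust learning problem
$$
\min_{x\in X}\ \max_{0\le \xi\le\varkappa}\ \mathbb E\big[(1+\xi-\mathbb E\xi)\,\ell(x,D)\big].
$$
Here $\ell(x,D)$ is the loss of a model $x\in X\subset\mathbb R^n$ on random data $D$, and $\varkappa\in[0,1]$ sets the level of robustness. The adversary chooses a random variable $\xi$ and reweights the data with the density $1+\xi-\mathbb E\xi$. The best choice is $\xi=\varkappa$ where the loss exceeds its mean and $\xi=0$ elsewhere. Hence the objective is the mean–semideviation risk (Ruszczyński and Shapiro, 2006):
$$
F(x)=h(x)+\varkappa\,\mathbb E\big[(\ell(x,D)-h(x))_+\big],\qquad h(x)=\mathbb E[\ell(x,D)]. \tag{1}
$$

Zhu, Gürbüzbalaban and Ruszczyński (2023), cited below as ZGR, minimize $F$ by a stochastic compositional subgradient (SCS) method, which replaces the unknown mean $h(x^k)$ by a running estimate $u^k$. Their main result, Theorems 4 and 10 of their paper, bounds the expected squared gradient of a Moreau envelope of $F$. It shows that $\mathcal O(\varepsilon^{-3})$ samples bring this quantity below $\varepsilon$.

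**Contributions.** We prove both theorems for the same algorithms, under assumptions implied by the original ones. Two observations shorten the argument.

1. *Freeze the adversary.* Replacing $h(x)$ by $u$ only changes the adversary's $\xi$ to another admissible one, which is suboptimal by at most $\varkappa|u-h(x)|$. This gives the weak convexity of $F$ and controls the bias of the search direction in one inequality (Lemma 1). No outer function, chain rule, composition rule for weak convexity, or level-by-level linearization is needed.
2. *Cancel the tracking error.* Adding a smoothed copy of $|u^k-h(x^k)|$ to the envelope cancels the error term within each step. We therefore never solve the error recursion or estimate the three weighted sums it produces.

For SPIDER tracking, we prove the required variance bound directly. Section 5 compares our statements with those of ZGR. Their Theorem 10 follows as printed. Their Theorem 4 follows as printed for all sufficiently small stepsizes, and a one-dimensional example shows that it needs an additional term otherwise.

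**Related work.** The closest analyses are those of ZGR and of Hu, Zhu and Yang (2023). The latter treats more general weakly convex compositions with a different tracker. Both combine a composition rule, a linearization through the two levels, and a tracking lemma with the envelope argument of Davis and Drusvyatskiy (2019). We keep only this last ingredient, in Lemma 2. Its use with an approximately optimal adversary appears in the max-oracle analysis of Jin, Netrapalli and Jordan (2020).

Potentials containing the *squared* tracking error are standard for smooth compositions (Ghadimi, Ruszczyński and Wang, 2020). For linearized tracking, squaring introduces fourth powers of the steps (Chen, Sun and Yin, 2021), whereas only second moments are assumed here. Gürbüzbalaban, Ruszczyński and Zhu (2022) use the *absolute* error in a continuous-time Lyapunov function to prove asymptotic convergence. Our potential carries that idea to discrete time through the familiar pseudo-Huber smoothing. The variance calculation in Section 4 is that of Fang et al. (2018).

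**Notation and preliminaries.** We write $t_+=\max(t,0)$ and denote the Euclidean projection onto $X$ by $\Pi_X$. A function is $\gamma$-weakly convex if adding $\frac\gamma2\|\cdot\|^2$ makes it convex. Let $\varphi$ equal $F$ on $X$ and $+\infty$ elsewhere. Its Moreau envelope is
$$
\varphi_{1/\bar\rho}(x)=\min_{y\in X}\Big\{F(y)+\frac{\bar\rho}{2}\|y-x\|^2\Big\}. \tag{2}
$$
We quote one standard fact (Davis and Drusvyatskiy, 2019, Lemma 2.2). If $\varphi$ is proper, lower semicontinuous and $\gamma$-weakly convex, and $\bar\rho>\gamma$, then (2) has a unique minimizer $\hat x$ and the envelope is continuously differentiable, with
$$
\nabla\varphi_{1/\bar\rho}(x)=\bar\rho\,(x-\hat x). \tag{3}
$$

## 2. The Stochastic Compositional Subgradient Method

The first assumption covers smooth and non-smooth losses together. Subgradients are always selected measurably.

**Assumption 1.** The set $X$ is nonempty, convex and compact. For each $x\in X$, the loss $\ell(x,D)$ and its selected subgradients are integrable. There is $\tilde\delta(D)\ge0$, with finite mean $\delta$, such that
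$$
\ell(y,D)\ge \ell(x,D)+\langle G,y-x\rangle-\frac{\tilde\delta(D)}2\|y-x\|^2
\quad\text{for all } x,y\in X,\ G\in\partial_x\ell(x,D). \tag{4}
$$

Given $x\in X$ and $u\in\mathbb R$, the method draws independent copies $D_1,D_2$ of $D$, selects $G_i\in\partial_x\ell(x,D_i)$, and forms
$$
g=\xi G_1+(1-\xi)G_2,\qquad \xi=\varkappa\,\mathbf 1\{\ell(x,D_1)\ge u\}. \tag{5}
$$
This is the vector written $\tilde g_{fx}+\tilde g_{fu}\tilde g_h$ in ZGR.

Fix $x^0\in X$ and $\tau\in(0,1]$. At iteration $k$, the direction $g^k$ is computed by (5) at $(x^k,u^k)$ from fresh samples $D_1^k,D_2^k$, and
$$
x^{k+1}=\Pi_X(x^k-\tau g^k). \tag{6}
$$
After $N$ iterations the method returns $x^R$, where $R$ is uniform on $\{0,\dots,N-1\}$ and independent of the samples.

Let $\mathbb E_k$ denote expectation conditional on everything drawn before $D_1^k$. This information determines $x^k$, $u^k$ and the tracking error
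$$
e^k=u^k-h(x^k).
$$

**Assumption 2.** There is $M>0$ such that $\mathbb E_k\|g^k\|^2\le M^2$ for all $k$.

The two versions of the method differ only in how they produce $u^k$.

> **Algorithm 1 (linearized tracking).** Start from any $u^0\in\mathbb R$. After step (6), draw one more independent sample $D_3^k$ and set
> $$
> \tilde J^k=\nabla\ell(x^k,D_3^k),\qquad \tilde h^k=\tfrac13\sum_{i=1}^3\ell(x^k,D_i^k),
> $$
> $$
> u^{k+1}=u^k+\tau(\tilde h^k-u^k)+\langle\tilde J^k,x^{k+1}-x^k\rangle. \tag{7}
> $$

The next assumption is used for Algorithm 1 only. Write $J^k=\mathbb E_k\tilde J^k$.

**Assumption 3.** The loss $\ell(\cdot,D)$ is differentiable, and its gradient is $\tilde\delta(D)$-Lipschitz on $X$. There is $\sigma>0$ such that, for all $k$,
$$
\mathbb E_k|\tilde h^k-h(x^k)|^2\le\sigma^2,\qquad \mathbb E_k\|\tilde J^k-J^k\|^2\le\sigma^2 .
$$

## 3. Rate of convergence for smooth losses

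Put $\gamma=(1+\varkappa)\delta$. The two lemmas of this section use neither smoothness nor the rule for $u^k$.

**Lemma 1.** *Under Assumption 1, for all $x,y\in X$ and $u\in\mathbb R$, the direction (5) satisfies*
$$
F(y)\ge F(x)+\langle\mathbb E g,y-x\rangle-\frac\gamma2\|y-x\|^2-\varkappa|u-h(x)|. \tag{8}
$$

*Proof.* Keep the weight $\xi$ of (5) fixed as $y$ varies, and let
$$
q(y)=\mathbb E\big[\xi\,\ell(y,D_1)+(1-\xi)\,\ell(y,D_2)\big].
$$
Averaging (4) with the weights $\xi\in[0,\varkappa]$ and $1-\xi\in[0,1]$ gives
$$
q(y)\ge q(x)+\langle\mathbb Eg,y-x\rangle-\frac\gamma2\|y-x\|^2 .
$$
Since $D_2$ is independent of $\xi$,
$$
F(y)-q(y)=\mathbb E\big[\varkappa (Z_y)_+-\xi Z_y\big],\qquad Z_y=\ell(y,D_1)-h(y).
$$
The integrand lies in $[0,\varkappa|Z_y|]$, so $F(y)\ge q(y)$. At $y=x$ it vanishes unless $\ell(x,D_1)$ lies between $h(x)$ and $u$, in which case $|Z_x|\le|u-h(x)|$. Thus $q(x)\ge F(x)-\varkappa|u-h(x)|$. ∎

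Taking $u=h(x)$ in (8) shows that, on $X$, the function $F+\frac\gamma2\|\cdot\|^2$ is a pointwise maximum of affine functions. Hence $\varphi$ is lower semicontinuous and $\gamma$-weakly convex. From now on, fix any positive $\bar\rho\ge2\gamma$, so that (3) applies, and put
$$
\Delta_0=\varphi_{1/\bar\rho}(x^0)-\min_X F .
$$

**Lemma 2.** *Under Assumptions 1 and 2, step (6) satisfies*
$$
\mathbb E_k\varphi_{1/\bar\rho}(x^{k+1})\le\varphi_{1/\bar\rho}(x^k)-\frac\tau2\|\nabla\varphi_{1/\bar\rho}(x^k)\|^2+\varkappa\bar\rho\tau|e^k|+\frac{\bar\rho}{2}M^2\tau^2. \tag{9}
$$

*Proof.* Write $x=x^k$. The function minimized in (2) is $(\bar\rho-\gamma)$-strongly convex. Comparing its values at $x$ and $\hat x$ gives $F(x)\ge F(\hat x)+(\bar\rho-\frac\gamma2)\|\hat x-x\|^2$. Add (8) with $y=\hat x$ and use $\bar\rho-\gamma\ge\bar\rho/2$ to obtain
$$
\langle\mathbb E_kg^k,\hat x-x\rangle\le\varkappa|e^k|-\frac{\bar\rho}2\|\hat x-x\|^2 .
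$$
Since $\Pi_X$ is nonexpansive and fixes $\hat x$,
$$
\varphi_{1/\bar\rho}(x^{k+1})\le F(\hat x)+\frac{\bar\rho}2\|x-\tau g^k-\hat x\|^2
=\varphi_{1/\bar\rho}(x)+\bar\rho\tau\langle g^k,\hat x-x\rangle+\frac{\bar\rho}2\tau^2\|g^k\|^2 .
$$
Apply $\mathbb E_k$, and use the preceding inequality, Assumption 2 and (3). ∎

**Theorem 3.** *Under Assumptions 1–3, for every $N\ge1$ and $\tau\in(0,1]$, Algorithm 1 satisfies*
$$
\mathbb E\|\nabla\varphi_{1/\bar\rho}(x^R)\|^2\le
\frac{2\big(\Delta_0+\varkappa\bar\rho|e^0|\big)}{N\tau}
+3\varkappa\bar\rho\,\sigma(1+M)\sqrt\tau+(1+\varkappa\delta)\bar\rho M^2\tau. \tag{10}
$$

*Proof.* Let $\theta=\sigma(1+M)\sqrt\tau$ and $d=x^{k+1}-x^k$. By (6), $\mathbb E_k\|d\|^2\le M^2\tau^2$. By (7), $e^{k+1}=(1-\tau)e^k+m-r$, where
$$
m=\tau\big(\tilde h^k-h(x^k)\big)+\langle\tilde J^k-J^k,d\rangle,\qquad
r=h(x^{k+1})-h(x^k)-\langle J^k,d\rangle .
$$
The vectors $\tilde J^k$ and $d$ are conditionally independent. Hence $\mathbb E_km=0$, and Minkowski's inequality gives $\mathbb E_km^2\le(\sigma\tau+\sigma M\tau)^2=\tau\theta^2$. Taylor's inequality for $\ell(\cdot,D)$, averaged over $D$, gives $|r|\le\frac\delta2\|d\|^2$.

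The function $V(t)=\sqrt{t^2+\theta^2}$ satisfies $|V'|\le1$ and $0\le V''\le1/\theta$. Therefore
$$
\begin{aligned}
\mathbb E_kV(e^{k+1})&\le V\big((1-\tau)e^k\big)+\frac{\mathbb E_km^2}{2\theta}+\mathbb E_k|r|\\
&\le V(e^k)-\tau|e^k|+\frac32\tau\theta+\frac\delta2M^2\tau^2 .
\end{aligned} \tag{11}
$$
The second line uses $V((1-\tau)t)\le(1-\tau)V(t)+\tau\theta$, which holds by convexity, and $V(t)\ge|t|$.

Add $\varkappa\bar\rho$ times (11) to (9). The terms in $|e^k|$ cancel, so the potential $W_k=\varphi_{1/\bar\rho}(x^k)+\varkappa\bar\rho V(e^k)$ satisfies
$$
\frac\tau2\|\nabla\varphi_{1/\bar\rho}(x^k)\|^2\le W_k-\mathbb E_kW_{k+1}+\frac{\bar\rho\tau}2\big(3\varkappa\theta+(1+\varkappa\delta)M^2\tau\big).
$$
Since $\varphi_{1/\bar\rho}\ge\min_XF$ and $\theta\le V(t)\le\theta+|t|$, we have $W_0-W_N\le\Delta_0+\varkappa\bar\rho|e^0|$. Take expectations, sum over $k<N$, and divide by $N\tau/2$. ∎

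**Remark 4.** With $\tau=cN^{-2/3}\le1$ for a fixed $c>0$, the bound (10) is $\mathcal O(N^{-1/3})$. Each iteration draws three samples, so $\mathcal O(\varepsilon^{-3})$ samples make it at most $\varepsilon$. More precisely, a stepsize of order $\min(\varepsilon,\varepsilon^2/\varkappa^2)$ gives the complexity $\mathcal O(\varepsilon^{-2}+\varkappa^2\varepsilon^{-3})$. At $\varkappa=0$ this is the risk-neutral rate of Davis and Drusvyatskiy (2019).

## 4. Rate of convergence for non-smooth weakly convex losses

Without smoothness, the linearization in (7) is replaced by sampled differences of the loss. For a batch $\mathcal B$ of independent copies of $D$, let $\ell_{\mathcal B}(x)$ be the average loss over the batch.

> **Algorithm 2 (SPIDER tracking).** Fix positive integers $B,b,T$. Before step (6) of iteration $k$, draw a fresh batch $\mathcal B^k$ and set
> $$
> u^k=\begin{cases}
> \ell_{\mathcal B^k}(x^k), & |\mathcal B^k|=B,\quad\text{if } T \text{ divides } k,\\
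> u^{k-1}+\ell_{\mathcal B^k}(x^k)-\ell_{\mathcal B^k}(x^{k-1}), & |\mathcal B^k|=b,\quad\text{otherwise.}
> \end{cases}
> $$

The following condition takes the place of Assumption 3.

**Assumption 4.** There are $\sigma,L>0$ such that $\ell(x,D)$ has variance at most $\sigma^2$ at every iterate $x$, and
$$
\mathbb E|\ell(x,D)-\ell(y,D)|^2\le L^2\|x-y\|^2\quad\text{for all }x,y\in X .
$$

**Theorem 5.** *Let Assumptions 1, 2 and 4 hold, and choose*
$$
B=\Big\lceil\frac{2\sigma^2}{\tau^2}\Big\rceil,\qquad b=\Big\lceil\frac{2LM\sigma}{\tau}\Big\rceil,\qquad T=\Big\lceil\frac{\sigma}{LM\tau}\Big\rceil .
$$
*Then, for every $N\ge1$ and $\tau\in(0,1]$, Algorithm 2 satisfies*
$$
\mathbb E\|\nabla\varphi_{1/\bar\rho}(x^R)\|^2\le\frac{2\Delta_0}{N\tau}+\bar\rho(M^2+2\varkappa)\tau. \tag{12}
$$

*Proof.* If $T$ divides $k$, then $\mathbb E|e^k|^2\le\sigma^2/B$. Otherwise, condition on everything drawn before $\mathcal B^k$, which determines $x^{k-1}$, $x^k$ and $e^{k-1}$. The increment $e^k-e^{k-1}$ is then the average of $b$ independent centered variables, each with variance at most $L^2\|x^k-x^{k-1}\|^2$. By (6) and Assumption 2,
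$$
\mathbb E|e^k|^2\le\mathbb E|e^{k-1}|^2+L^2M^2\tau^2/b .
$$
At most $T-1$ such increments follow a restart. Thus, for every $k$,
$$
\mathbb E|e^k|^2\le\frac{\sigma^2}B+\frac{(T-1)L^2M^2\tau^2}{b}\le\frac{\tau^2}2+\frac{\tau^2}2,
$$
and so $\mathbb E|e^k|\le\tau$. Take expectations in (9), sum over $k<N$, use $\varphi_{1/\bar\rho}\ge\min_XF$, and divide by $N\tau/2$. ∎

**Remark 6.** With $\tau=N^{-1/2}$, the bound (12) equals $K/\sqrt N$, where $K=2\Delta_0+\bar\rho(M^2+2\varkappa)$. It is at most $\varepsilon$ for $N=\lceil K^2/\varepsilon^2\rceil$. The number of samples is then at most
$$
(2+b)N+B\lceil N/T\rceil\le4LM\sigma N^{3/2}+\mathcal O(N)=4LM\sigma K^3\varepsilon^{-3}+\mathcal O(\varepsilon^{-2}).
$$

## 5. Remarks on the assumptions and the constants

The proofs are now complete. This section checks that they cover the original statements. All numbering and constants refer to the arXiv version of ZGR.

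### 5.1 Assumptions

ZGR use $\bar\rho=(2+3\varkappa)\delta$, which is at least $2\gamma$.

Inequality (4) holds for their smooth losses by Taylor's inequality and for their non-smooth losses by weak convexity. In the smooth case they assume integrable gradients. In the non-smooth case their losses are integrable and weakly convex on a neighborhood of $X$. Applying (4) to small positive and negative coordinate displacements then shows that the subgradients are integrable.

They also assume that $\xi G_1$ and $G_2$ have conditional variances at most $\sigma^2$, and they bound the norms of the conditional means by $\Delta_{fx}$ and $\Delta_h$. Integrating first over $D_2$ gives
$$
\mathbb E_k\|g^k\|^2\le\mathbb E_k\big(\|\xi G_1\|+\Delta_h\big)^2+\sigma^2\le(\Delta_{fx}+\Delta_h)^2+2\sigma\Delta_h+2\sigma^2 .
$$
The right side is their $M^2$, so Assumption 2 holds with their constant.

The variance bounds in Assumptions 3 and 4 are the ones they use, and their square-integrable Lipschitz constant gives the rest of Assumption 4. Theorem 3 extends to $\sigma=0$ by letting $\sigma\downarrow0$. We do not need their mutual independence of the sampling errors, which can fail because $\tilde h^k$ reuses the other samples. Nor do we need a pathwise bound on the step lengths.

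### 5.2 Constants

Theorem 10 of ZGR is (12) with $4$ in place of $2\varkappa$, so it follows from Theorem 5.

Theorem 4 of ZGR states the bound
$$
\mathbb E\|\nabla\varphi_{1/\bar\rho}(x^R)\|^2\le\frac{2\big(\Delta_0+2\bar\rho|e^0|\big)}{N\tau}+4\bar\rho\,\sigma(1+M)\sqrt\tau. \tag{13}
$$
This follows from (10) whenever
$$
(1+\varkappa\delta)M^2\sqrt\tau\le(4-3\varkappa)\,\sigma(1+M).
$$
In particular, for $\sigma>0$ it holds with their stepsize $\tau=cN^{-2/3}$ for all large $N$.

Without some restriction, (13) is false. Fix $\tau\in(0,1]$ and take $X=[-1,1]$, $x^0=1$ and the deterministic loss $\ell(x,D)=x^2/\tau$. Then $g^k=2x^k/\tau$, so $x^k=(-1)^k$. Neither $1$ nor $-1$ is stationary, and by symmetry the left side of (13) is a positive number independent of $N$ and $\sigma$. Every $\sigma>0$ is admissible, so the right side can be made arbitrarily small by taking $\sigma$ small and $N$ large.

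The cause is that the original proof discards two lower-order terms. They are $\bar\rho M^2\tau^2/2$ in its equation (28) and the Taylor remainder in its Lemma 3, where $\delta M\tau$ should read $\delta M^2\tau$. Retaining them adds $(1+4\delta)\bar\rho M^2\tau$ to the right side of (13) and leaves the order of the sample complexity unchanged. For every $\tau\in(0,1]$, each term of (10) is at most the corresponding term of this corrected bound.

## 6. Conclusion

The SCS step is an ordinary stochastic subgradient step against an adversary who is within $\varkappa|u^k-h(x^k)|$ of the worst case. This gives the single descent inequality (9). With linearized tracking, its error term cancels against a one-step estimate for a smoothed absolute value. With SPIDER tracking, the error is bounded by adding variances. Both $\mathcal O(\varepsilon^{-3})$ guarantees then follow by telescoping.
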